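\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Universality classes of fat-tail unitary ensembles with a doubling level distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Muttalib asked whether $U(N)$ invariant ensembles with fat-tailed spectra have a universal two-level kernel. We answer this for the ensembles $\exp[-N\tr V(H)]$ in which $V$ is twice the logarithmic potential of a level distribution $\mu$ satisfying a doubling condition. No smoothness is assumed. For these ensembles we prove that: i) the exact kernel is the limit of the powers of the semiclassical kernel, at a geometric rate independent of $N$; ii) the eigenvalues of largest modulus have a nontrivial scaling limit if and only if $\mu$ has regularly varying, balanced tails, exactly as for independent samples; iii) the limits form a family of distinct determinantal processes, labelled by the tail exponent $\alpha>0$ and the weight $p\in[0,1]$ of the right tail. In every class the limit law of the largest eigenvalue has a tail of order $1/t$. An example shows that the doubling condition cannot simply be omitted. We also treat the soft-confinement potentials $\gamma^{-1}|\sinh^{-1}x|^{1+\lambda}$ for $\lambda>1$. After $N\to\infty$, their statistics far from the origin are Wigner--Dyson, and their number variance grows as $L^{1/\lambda}$.
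\end{abstract}

\maketitle

\section{Introduction}

Local eigenvalue correlations of large random matrices forget most details of the model. For $U(N)$ invariant ensembles $\exp[-N\tr V(H)]$ with a strongly confining and sufficiently regular potential, the two-level kernel in the bulk tends to the sine kernel of Wigner and Dyson \cite{Mehta,bulk}. This is often compared with the central limit theorem. That theorem has a second half, in which variables with fat tails are attracted to L\'evy's stable laws, and one would like to know its counterpart for eigenvalue correlations.

For matrices with independent fat-tailed entries, the largest eigenvalues are asymptotically Poisson \cite{Sosh}. In an invariant ensemble of the above form they still repel. Burda {\it et al.} \cite{Burda} used the free stable laws \cite{BP} to build such ensembles with a level density decaying as $|x|^{-1-\alpha}$. They solved the Cauchy and L\'evy--Smirnov cases, and predicted a new microscopic regime for each $\alpha$ at the scale $N^{1/\alpha}$. Choi and Muttalib \cite{CM} asked whether fat-tail ensembles have a universal kernel at all. They approached the question through the $\lambda$-ensembles, with $V\sim(\ln|x|)^{1+\lambda}$, which contain the critical ensemble \cite{MCIN} at $\lambda=1$. On the basis of numerical work they argued that all $\lambda$-ensembles are critical, with ghost correlations \cite{CK} and a linear number variance. They also suggested that the kernel of a fat-tail ensemble generically keeps a dependence on $N$ which cannot be scaled out.

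The rigorous results that we know concern special cases. Generalized Cauchy ensembles are exactly solvable \cite{Cauchy}. Inversion turns a fat tail into a singularity $|y|^{\alpha-1}$ of the density at the origin. Such singularities have been analysed for the Freud weight $\exp(-N|y|^\alpha)$ with $\alpha<1$ \cite{Freud}, and at certain multicritical points of analytic potentials \cite{multi}. For a fixed weight with a determinate moment problem, Eichinger, Luki\'c and Woracek found necessary and sufficient conditions for a scaling limit at a fixed point \cite{ELW}; see also Ref.~\cite{EKLY}. Those results do not apply to the weights considered here, which vary with $N$ and have only finitely many moments.

Our starting point is the semiclassical kernel used in Refs.~\cite{CM,Kravtsov},
\begin{equation}\label{semi}
S_\Phi(x,y)=\frac{\sin\pi[\Phi(x)-\Phi(y)]}{\pi(x-y)},
\end{equation}
where $\Phi$ is the unfolding map. It is a known approximation in the bulk \cite{Lambert}, but for the largest eigenvalues there is no small parameter to justify it. We show that it nevertheless determines the exact answer. If the level distribution satisfies the doubling condition (D) of Sec.~III, the true kernel is the projection onto the fixed space of $S_\Phi$, and the rest of the spectrum of $S_\Phi$ stays away from $\pm1$ uniformly in $N$ (Theorem~\ref{exact}). From this we deduce, under (D), that the rescaled eigenvalues converge exactly when independent samples from the level distribution do (Theorem~\ref{transfer}). The main result, Theorem~\ref{main}, lists the resulting fat-tail universality classes and their domains of attraction. Theorem~\ref{lambda} applies the same method to the $\lambda$-ensembles with $\lambda>1$.

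Several tools are borrowed. Describing spaces of polynomials or entire functions as intersections of two Hardy spaces, and studying the angle between such spaces, comes from prediction theory and the theory of Toeplitz kernels \cite{prediction}. Replacing a measure by unit charges at centres of mass is standard in weighted approximation \cite{discretize}.

Section II sets up the method and Sec.~III defines the ensembles. The results are stated and proved in Sec.~IV and discussed in Sec.~V.

\section{Orthogonal Polynomials and the Semiclassical Kernel}

The eigenvalues of an invariant ensemble with weight $w$ have joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i)$. They form a determinantal process. Its kernel $K_N$ is that of the orthogonal projection of $L^2(\R)$ onto $\{q\sqrt w:\deg q<N\}$, so that
\begin{equation}\label{christoffel}
K_N(x,x)=\max_{\deg q<N}\frac{|q(x)|^2w(x)}{\int|q|^2w}.
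\end{equation}
We use two standard facts about determinantal processes with Hermitian kernels \cite{dpp}. Locally uniform convergence of continuous kernels implies convergence in distribution. The number of points in a set is a sum of independent Bernoulli variables; if its mean is $n$, its variance is at most $n$ and it vanishes with probability at most $e^{-n}$.

Let $H^2_\pm\subset L^2(\R)$ be the Hardy spaces of the upper and lower half-planes \cite{Garnett}, with orthogonal projections $\Pi_\pm$. For a real measurable function $\Phi$ put
\begin{equation}
P=e^{-i\pi\Phi}\Pi_+e^{i\pi\Phi},\qquad Q=e^{i\pi\Phi}\Pi_-e^{-i\pi\Phi},\qquad S_\Phi=P+Q-1 .
\end{equation}
The kernel of $\Pi_\pm$ is $\frac12\delta(x-y)\pm i/[2\pi(x-y)]$. Hence $S_\Phi$ has the kernel (\ref{semi}), as a principal value. Let $K_\Phi$ be the orthogonal projection onto
\begin{equation}
\HH_\Phi=\operatorname{ran}P\cap\operatorname{ran}Q
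=\{\psi:\ e^{i\pi\Phi}\psi\in H^2_+,\ e^{-i\pi\Phi}\psi\in H^2_-\},
\end{equation}
and introduce the Hankel operator and its norm,
\begin{equation}
\Gamma_\Phi=\Pi_-e^{2\pi i\Phi}\Pi_+,\qquad \kappa(\Phi)=\|\Gamma_\Phi\|.
\end{equation}
The operator $\Gamma_\Phi$ does not change if a bounded analytic function in the upper half-plane is subtracted from $e^{2\pi i\Phi}$.

Adding a constant to $\Phi$ does not change $K_\Phi$. Adding an integer-valued function conjugates $K_\Phi$ by a sign, which does not affect the correlation functions. Increasing affine maps and the inversion $x\mapsto-1/x$ act unitarily on $L^2(\R)$ and preserve $H^2_\pm$, so $K_\Phi$ is covariant under these changes of variable. None of these operations changes $\kappa$.

\begin{lemma}\label{powers}
The fixed space of $S_\Phi$ is $\HH_\Phi$. Moreover $\|K_\Phi-S_\Phi^k\|\le\kappa(\Phi)^k$ for $k\ge1$, and $\|K_\Phi-S_\Phi\|_1\le2\|\Gamma_\Phi\|_1$ in the trace norm.
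\end{lemma}

\begin{proof}
Put $P'=1-P$ and $Q'=1-Q$. Define $Z:\operatorname{ran}P'\oplus\operatorname{ran}Q'\to L^2$ by $Z(f,g)=f+g$. Then $1-S_\Phi=ZZ^*$ and $\ker Z^*=\HH_\Phi$. Also $Z^*Z=1+Y$, where $Y$ has zero diagonal blocks and off-diagonal blocks $P'Q'$ and $Q'P'$. Since $P'Q'=e^{-i\pi\Phi}\Gamma_\Phi e^{-i\pi\Phi}$, we have $\|Y\|=\kappa(\Phi)$ and $\|Y\|_1=2\|\Gamma_\Phi\|_1$. By the polar decomposition of $Z$, the restriction of $S_\Phi$ to $\HH_\Phi^\perp$ is unitarily equivalent to the restriction of $-Y$ to $(\ker Z)^\perp$.
\end{proof}

From now on $\Omega$ denotes either $\R$ or $\R\setminus\{0\}$.

\begin{lemma}\label{local}
(i) Let $\Phi$ be H\"older continuous on a neighbourhood of a compact interval $I$. On $I$, every element of $\HH_\Phi$ is an analytic function times a fixed positive continuous function. The unit ball of $\HH_\Phi$ is bounded and equicontinuous on $I$, with bounds depending only on $I$, the neighbourhood, and the H\"older exponent and norm of $\Phi$.

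(ii) Suppose that $\Phi_n\to\Phi$ on $\Omega$, with uniform H\"older bounds on compact subsets, and that $\sup_n\kappa(\Phi_n)<1$. Then $\kappa(\Phi)<1$, and $K_{\Phi_n}(x,y)\to K_\Phi(x,y)$ locally uniformly on $\Omega^2$.
\end{lemma}

\begin{proof}
(i) Take a smooth cutoff $\chi$ supported in the neighbourhood and equal to $1$ on an open interval $I'\supset I$. By Privalov's theorem there is a bounded analytic function $g$ in the upper half-plane, H\"older up to the boundary, with $\re g=\chi\Phi$ on $\R$. For $\psi\in\HH_\Phi$, the functions
\[
e^{-i\pi g}e^{i\pi\Phi}\psi\in H^2_+,\qquad e^{i\pi\bar g}e^{-i\pi\Phi}\psi\in H^2_-
\]
both equal $e^{\pi\im g}\psi$ on $I'$. By Morera's theorem they continue each other across $I'$. The resulting analytic function has $L^2$ norm at most $C\|\psi\|$ with respect to area near $I$. Cauchy's estimates finish the proof.

(ii) Dominated convergence gives $e^{\pm i\pi\Phi_n}\to e^{\pm i\pi\Phi}$ strongly. So $S_{\Phi_n}\to S_\Phi$ and $\Gamma_{\Phi_n}\to\Gamma_\Phi$ strongly, and $\kappa(\Phi)\le\sup_n\kappa(\Phi_n)$. By Lemma~\ref{powers}, $K_{\Phi_n}\to K_\Phi$ strongly. By (i) the kernels are locally bounded and equicontinuous, so they converge locally uniformly.
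\end{proof}

The space $\HH_\Phi$ is closed under complex conjugation, so $K_\Phi(x,y)$ is real and symmetric. The next lemma recovers $\Phi$ from the statistics.

\begin{lemma}\label{unique}
Let $\Phi$ and $\Psi$ be locally H\"older on $\Omega$, with $K_\Phi\ne0$. If $K_\Phi$ and $K_\Psi$ define the same point process, then $\Phi-\Psi$ is constant on each component of $\Omega$.
\end{lemma}

\begin{proof}
Equality of the one- and two-point functions gives $K_\Phi=K_\Psi$ on the diagonal and $|K_\Phi|=|K_\Psi|$ everywhere. Fix $y$ and a component on which $K_\Phi(\cdot,y)\not\equiv0$. By Lemma~\ref{local}(i), the ratio $K_\Psi(\cdot,y)/K_\Phi(\cdot,y)$ is locally a meromorphic function times a positive continuous one. It takes only the values $\pm1$, so it is constant. The same holds in the other variable. Hence $K_\Psi=\pm K_\Phi$ on each product of two components. The sign is $+$ on the diagonal blocks, and it is the same on the two off-diagonal blocks. After adding $1$ to $\Psi$ on one half-line if necessary, we have $\HH_\Phi=\HH_\Psi$.

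Take $0\ne\psi\in\HH_\Phi$ and factor $e^{i\pi\Phi}\psi=\Theta O$, with $\Theta$ inner and $O$ outer. Then $\bar\Theta\psi\in\HH_\Phi=\HH_\Psi$, so $e^{i\pi(\Psi-\Phi)}O\in H^2_+$. Thus $e^{i\pi(\Psi-\Phi)}$ is inner. By symmetry so is its conjugate, and it is therefore constant.
\end{proof}

\section{The Ensembles}

\subsection{Fat-tail ensembles}

Let $\mu$ be a probability measure whose distribution function $F$ is continuous, and strictly increasing where $0<F<1$. Write $X=F^{-1}$ on $(0,1)$, and $T(x)=\mu(\{y:|y|>x\})$. As in Ref.~\cite{Burda}, the ensemble with level distribution $\mu$ has the weight
\begin{equation}\label{model}
w(x)=e^{-NV(x)},\qquad V(x)=2\int\ln|x-y|\,d\mu(y),\qquad x\in\R .
\end{equation}
If the support of $\mu$ is $\R$, the mean-field equation shows that this is, up to a constant, the only continuous potential with equilibrium measure $\mu$. If the support is smaller, we use the same formula outside it.

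For an interval $J\subset(0,1)$, let $\ell(J)$ be the length of $X(J)$. Call $J$ {\it interior} if its distance from $\{0,1\}$ is at least $|J|/2$. Our regularity assumption is the following doubling condition.

\medskip\noindent
{\bf (D)} {\it There is $A\ge1$ such that the two halves $J',J''$ of every interior interval satisfy $A^{-1}\le\ell(J')/\ell(J'')\le A$.}
\medskip

Thus neighbouring intervals that hold equally many levels have comparable lengths. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

Condition (D) holds whenever $\mu$ has a positive continuous density on $\R$ which is regularly varying at each of $\pm\infty$ with an exponent less than $-1$. Indeed, Karamata's theorem then gives $X'(u)\asymp|X(u)|/\min(u,1-u)$ near the ends, so $X'$ changes by a bounded factor on each interior interval. This includes the free stable laws with two power-law tails.

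\begin{lemma}\label{doubling}
Assume (D) and put $M=1+2A(1+A)$. There are $B,C,\delta>0$, depending only on $A$, for which the following hold.

(i) If $J$ is interior and $J'\subset J$, then $C^{-1}(|J'|/|J|)^B\le\ell(J')/\ell(J)\le C(|J'|/|J|)^\delta$.

(ii) $\ell([u,2u])\asymp\ell([2u,4u])$ for $0<u\le1/5$, and similarly near $1$.

(iii) If $I$ is a bounded interval with $\mu(I)\le1/5$, its concentric enlargement $MI$ satisfies $\mu(MI)\ge2\mu(I)$.

(iv) $T(Mx)\le T(x)/2$ for all large $x$.
\end{lemma}

\begin{proof}
(i) Subintervals of $J$ are interior. A dyadic subinterval of generation $n$ therefore carries a fraction of $\ell(J)$ between $(1+A)^{-n}$ and $[A/(1+A)]^n$. If $2^{-n-1}<|J'|/|J|\le2^{-n}$, then $J'$ is covered by two intervals of generation $n$ and contains one of generation $n+2$.

(ii) Apply (D) to $[u,3u]$ and $[2u,4u]$. In particular, $\ell([u,2u])\le A\ell([2u,4u])$.

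(iii) Let $F(I)=[a,a+h]$ with $h>0$. By reflection we may assume $a\le1/2$. Applying (D) to $[a+h/2,a+3h/2]$ and $[a+h,a+2h]$ gives $\ell([a+h,a+2h])\le A(1+A)|I|$.

(iv) If the support is unbounded below, the inequality in the proof of (ii) gives $|X(u)|\le(1+A)|X(2u)|$ for small $u$. Hence $F(-Mx)\le F(-x)/2$ for large $x$. This is trivial if the support is bounded below. The right tail is treated in the same way.
\end{proof}

By (iii), $F$ is locally H\"older, and by (iv), $T$ decays at least as a power. So $V$ is finite and continuous.

\subsection{The $\lambda$-ensembles}

These have the $N$-independent weight $w=e^{-V_\lambda}$, where \cite{CM}
\begin{equation}\label{Vlambda}
V_\lambda(x)=\gamma^{-1}|\sinh^{-1}x|^{1+\lambda},\qquad\gamma>0 .
\end{equation}
The outer function $G_\lambda$ in the upper half-plane with modulus $e^{V_\lambda/2}$ has boundary values $e^{V_\lambda/2-i\pi\Phi_\lambda}$, with
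\begin{equation}
\Phi_\lambda(x)=\frac{x}{\pi^2}\,{\rm p.v.}\!\int_0^\infty\frac{V_\lambda(y)}{y^2-x^2}\,dy .
\end{equation}
This odd function is the mean-field unfolding map. Put $W(t)=V_\lambda(e^t)$ and $\varphi(t)=\Phi_\lambda(e^t)$. Substituting $y=e^{t+s}$ and integrating by parts gives
\begin{equation}\label{conv}
\varphi(t)=\int_\R k(s)W'(t+s)\,ds,\qquad k(s)=\frac{1}{2\pi^2}\ln\coth\frac{|s|}2,\qquad\int_\R k=\frac14 .
\end{equation}

\section{Results}

\subsection{Eigenvalue density}

We first compare the weight (\ref{model}) with a rational one, uniformly in $N$ and on the whole line. For an interior interval $J$ let
\[
z(J)=\frac1{|J|}\int_JX(u)\,du-i\ell(J).
\]
For $N\ge5$ put $J_k=[(k-1)/N,k/N]$ when $2\le k\le N-1$, and put $J_1=[1/(2N),1/N]$ and $J_N=[1-1/N,1-1/(2N)]$. Define
\[
z_k=z(J_k),\qquad\ell_k=\ell(J_k),\qquad E(x)=\prod_{k=1}^N(x-z_k).
\]

\begin{proposition}\label{rational}
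Assume (D). For $N\ge5$ and $x\in\R$, with constants depending only on $A$,
\begin{equation}\label{density}
e^{NV(x)}\asymp|E(x)|^2,\qquad K_N(x,x)\asymp\sum_{k=1}^N\frac{\ell_k}{|x-z_k|^2}.
\end{equation}
In particular, the ensemble (\ref{model}) is normalizable.
\end{proposition}

\begin{proof}
For every interior $J$ we have
\begin{equation}\label{cell}
\Big|\frac1{|J|}\int_J\ln|x-X(u)|\,du-\ln|x-z(J)|\Big|\le\frac{C\,\ell(J)^2}{|x-z(J)|^2}.
\end{equation}
If $|x-\re z(J)|\ge2\ell(J)$, this is Taylor's formula, since the first-order term vanishes. Otherwise $|x-z(J)|\asymp\ell(J)$. By Lemma~\ref{doubling}(i), the set of $u\in J$ with $|x-X(u)|<\epsilon\ell(J)$ has relative length at most $C\epsilon^{1/B}$. So the average in (\ref{cell}) is $\ln\ell(J)+O(1)$, as required.

Next consider the end cell $(0,1/N]$. It is the union of the interior intervals $J^{(j)}=[2^{-j}/N,2^{1-j}/N]$, $j\ge1$, with $J^{(1)}=J_1$. By Lemma~\ref{doubling}(ii), consecutive points $z(J^{(j)})$ have comparable imaginary parts, and their distance is at most a constant times either of these. Hence $\ln|x-z(J^{(j)})|=\ln|x-z_1|+O(j)$. Summing (\ref{cell}) with the weights $2^{-j}$ gives
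\[
N\int_0^{1/N}\ln|x-X(u)|\,du=\ln|x-z_1|+O(1).
\]
The other end is the same.

For the first relation in (\ref{density}) it remains to bound $\sum_{k=2}^{N-1}\ell_k^2/|x-z_k|^2$. Let $r_k$ be $N$ times the distance from $J_k$ to $\{0,F(x),1\}$. Boundedly many cells have $r_k<2$, and each contributes at most $1$. For $j\ge1$, the cells with $2^j\le r_k<2^{j+1}$ can be divided into at most four runs, each of at most $2^j$ consecutive cells. Extend one such run by a margin of length $2^{j-2}/N$ on each side. The resulting interval $J^*$ is interior, does not contain $F(x)$, and satisfies $2^{j-1}\le N|J^*|\le3\cdot2^{j-1}$. The image of one margin separates $x$ from the image of the run. So for the cells of the run, Lemma~\ref{doubling}(i) gives
\[
|x-z_k|\ge c\,\ell(J^*),\qquad\ell_k\le C2^{-j\delta}\ell(J^*),\qquad\sum\ell_k\le\ell(J^*).
\]
The run contributes at most $C2^{-j\delta}$, which is summable over $j$.

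By (\ref{christoffel}), $K_N(x,x)$ is now comparable to the density for the weight $|E|^{-2}$. The space $\{q/E:\deg q<N\}$ has the orthonormal basis
\[
\frac{\sqrt{\ell_k/\pi}}{x-z_k}\prod_{j<k}\frac{x-\bar z_j}{x-z_j},\qquad1\le k\le N .
\]
Summing the squared moduli gives the second relation.
\end{proof}

The $k$th term of the sum in (\ref{density}) has integral at least $1/2$ over $X(J_k)$. Therefore, for every interval $I$,
\begin{equation}\label{lower}
\int_IK_N(x,x)\,dx\ge c\,[N\mu(I)-2].
\end{equation}

\subsection{Identification of the two-level kernel}

\begin{theorem}\label{exact}
Assume (D). There is $\kappa_0<1$, depending only on $A$, such that for every $N\ge5$ the kernel of the ensemble (\ref{model}) is $K_N=K_{NF}$, and $\kappa(NF)\le\kappa_0$. Consequently
\begin{equation}
\|K_N-S_{NF}^{\,k}\|\le\kappa_0^k,\qquad k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\Phi=NF$ and $G(z)=\exp[N\int\ln(z-y)\,d\mu(y)]$ for $\im z>0$. On $\R$ we have $G=(-1)^Ne^{NV/2-i\pi\Phi}$. Both $\ln|G|$ and $\ln|E|$ are Poisson integrals of their boundary values. By Proposition~\ref{rational}, $E/G$ and $G/E$ are therefore bounded in the upper half-plane.

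Write $\psi=qe^{-NV/2}$. Then $\psi\in\HH_\Phi$ means that $q/G\in H^2_+$ and $q/\bar G\in H^2_-$. Equivalently, $q/E\in H^2_+\cap\Theta H^2_-$, where $\Theta=\bar E/E$ is a Blaschke product of degree $N$. This intersection consists exactly of the functions $q/E$ with $q$ a polynomial of degree less than $N$. Hence $K_N=K_\Phi$.

The function $f=\Theta\,(E/G)^2$ is bounded and analytic in the upper half-plane. On $\R$ it equals $e^{2\pi i\Phi}|E|^2e^{-NV}$, and $C^{-1}\le|E|^2e^{-NV}\le C$. Therefore
\[
\kappa(\Phi)\le\|e^{2\pi i\Phi}-f/C\|_\infty\le1-C^{-2}.
\]
Lemma~\ref{powers} gives the last assertion.
\end{proof}

\subsection{Criterion for convergence}

We rescale the eigenvalues to $t_i=(x_i-a_N)/b_N$, in one of two ways.

(a) {\it A window.} Here $\Omega=\R$, the numbers $a_N\in\R$ and $b_N>0$ are arbitrary, and $\Phi_N(t)=N[F(a_N+b_Nt)-F(a_N)]$.

(b) {\it The two tails.} Here $\Omega=\R\setminus\{0\}$, $a_N=0$, $b_N\to\infty$, and $\Phi_N(t)=N[F(b_Nt)-{\bf 1}_{t>0}]$.

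In both cases $m_N=d\Phi_N$ is the measure $N\mu(a_N+b_N\,\cdot\,)$ on $\Omega$. By Theorem~\ref{exact}, $K_{\Phi_N}$ is a kernel for the points $t_i$. In case (b) it differs from $b_NK_N(b_Ns,b_Nt)$ only by a factor $(-1)^N$ when $st<0$.

\begin{theorem}\label{transfer}
Assume (D). In either case, the following are equivalent.

(1) The rescaled eigenvalues converge in distribution to a locally finite point process on $\Omega$.

(2) The same is true of $N$ independent samples from $\mu$, rescaled in the same way.

(3) The measures $m_N$ converge vaguely to a locally finite measure $m$ on $\Omega$.

When these hold, $\Phi_N$ converges to a function $\Phi$ with $d\Phi=m$. The kernels converge locally uniformly to that of $K_\Phi=\lim_{k\to\infty}S_\Phi^k$. The limiting eigenvalue process determines $m$, and it is almost surely empty only if $m=0$.
\end{theorem}

\begin{proof}
The Laplace functional of the independent sample at a test function $g\ge0$ is $[1-N^{-1}\int(1-e^{-g})\,dm_N]^N$. So (2) and (3) are equivalent.

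Suppose that $m_N$ is bounded on each compact subset of $\Omega$. The corresponding sets in the original variable have $\mu$-measure $O(1/N)$, so Lemma~\ref{doubling}(iii) applies for large $N$. It gives $m_N(I)\le C2^{-j}$ whenever $M^jI$ lies in a fixed compact subset of $\Omega$. This is a uniform H\"older estimate for $\Phi_N$. In case (a) we have $\Phi_N(0)=0$. In case (b), Lemma~\ref{doubling}(iv) gives, for fixed $t>0$ and large $N$,
\begin{equation}\label{escape}
NT(b_NM^jt)\le2^{1-j}\,m_N(\{t<|s|\le Mt\}),\qquad j\ge0 .
\end{equation}
So in both cases the functions $\Phi_N$ are precompact for locally uniform convergence. Each subsequential limit $\Phi$ is determined by $m=d\Phi$, because $\Phi(0)=0$ in case (a) and $\Phi(\pm\infty)=0$ in case (b). Along that subsequence, Theorem~\ref{exact} and Lemma~\ref{local}(ii) give $K_{\Phi_N}\to K_\Phi$ and $\kappa(\Phi)<1$. This proves that (3) implies (1), with the stated kernel.

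If $m=0$, then $\Phi=0$ and $K_\Phi=0$. If $m\ne0$, there are compact intervals of arbitrarily large $m$-measure, by Lemma~\ref{doubling}(iii) in case (a) and Lemma~\ref{doubling}(iv) in case (b). Then (\ref{lower}) shows that $K_\Phi\ne0$. With Lemma~\ref{unique}, it follows that the limiting process determines $m$.

Now assume (1). Suppose that $m_N(I)\to\infty$ along a subsequence, for a compact interval $I\subset\Omega$. By (\ref{lower}) the mean number of points in $I$ diverges. The variance is at most the mean, so the number itself diverges in probability, contradicting (1). Hence $m_N$ is locally bounded. All its subsequential limits give the same eigenvalue process, so they coincide. This is (3).
\end{proof}

For example, case (a) gives the sine kernel at every point where $F$ has a finite positive derivative, since there $\Phi(t)=t$ and $\Gamma_\Phi=0$.

\subsection{Universality classes of the fat tails}

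We say that $\mu$ has {\it tails of type} $(\alpha,p)$, with $\alpha>0$ and $0\le p\le1$, if $T>0$ and
\begin{equation}\label{RV}
\lim_{x\to\infty}\frac{T(tx)}{T(x)}=t^{-\alpha}\quad(t>0),\qquad\lim_{x\to\infty}\frac{1-F(x)}{T(x)}=p .
\end{equation}
Define
\begin{equation}
\Phi_{\alpha,p}(t)=\begin{cases}-p\,t^{-\alpha},&t>0,\\(1-p)\,|t|^{-\alpha},&t<0,\end{cases}
\qquad K_{\alpha,p}=K_{\Phi_{\alpha,p}} .
\end{equation}

\begin{theorem}\label{main}
Let $\mu$ satisfy (D), and let $x_1,\dots,x_N$ be the eigenvalues of the ensemble (\ref{model}).

(i) There are $b_N\to\infty$ for which $\{x_i/b_N\}$ converges in distribution on $\R\setminus\{0\}$ to a locally finite process that is not almost surely empty, if and only if $\mu$ has tails of some type $(\alpha,p)$.

(ii) In that case choose $b_N$ by $NT(b_N)=1$. The limit is the determinantal process with kernel
\begin{equation}\label{universal}
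K_{\alpha,p}=\lim_{k\to\infty}S_{\Phi_{\alpha,p}}^{\,k},
\end{equation}
where the powers converge geometrically in operator norm. Every pair $(\alpha,p)$ occurs, and different pairs give different processes.

(iii) With the same $b_N$ and for each $t>0$,
\[
\lim_{N\to\infty}{\rm Prob}\,(\max_ix_i\le b_Nt)=\det(1-K_{\alpha,p})_{L^2(t,\infty)}=:D_{\alpha,p}(t).
\]
For every $(\alpha,p)$ we have $1-D_{\alpha,p}(t)\asymp1/t$ as $t\to\infty$.
\end{theorem}

\begin{proof}
If (\ref{RV}) holds and $NT(b_N)=1$, then $\Phi_N\to\Phi_{\alpha,p}$. Theorem~\ref{transfer} gives the convergence, the formula (\ref{universal}), and the distinctness of the limits. Every pair is realized by a positive continuous density with power tails; for $p=0$ or $p=1$ one takes a faster power on one side. These densities satisfy (D).

Conversely, suppose that there is a nonempty limit. By Theorem~\ref{transfer} and (\ref{escape}), the functions $N[1-F(b_Nt)]$ and $NF(-b_Nt)$ converge for $t>0$ to finite limits $\tau_+$ and $\tau_-$. These vanish at infinity and are not both zero. We use the following lemma (Ref.~\cite{Feller}, Sec.~VIII.8): if $U$ is monotone, $b_N\to\infty$, and $NU(b_Nt)$ converges for all $t>0$ to a limit that is finite and positive on some interval, then $U$ is regularly varying and the limit is a constant times a power of $t$. Applied to $T$, it gives the first condition in (\ref{RV}), and $\tau_++\tau_-=ct^{-\alpha}$ with $\alpha>0$. Applied to each tail, it shows that $\tau_\pm$ is zero or a multiple of a power. Hence $\tau_\pm=c_\pm t^{-\alpha}$. The convergence is locally uniform in $t$ and forces $b_{N+1}/b_N\to1$. The second condition in (\ref{RV}) follows, with $p=c_+/c$.

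For (iii), note that $T(Mb_N)\le1/(2N)$ for large $N$. So all the intervals $X(J_k)$ lie in $[-Mb_N,Mb_N]$, and $|z_k|\le3Mb_N$. Moreover
\[
\sum_k\ell_k=X\Big(1-\frac1{2N}\Big)-X\Big(\frac1{2N}\Big)\asymp b_N .
\]
The lower bound holds because one of the two tails has mass at least $1/(2N)$ beyond $b_N$, while the median of $\mu$ is fixed. Now (\ref{density}) gives
\begin{equation}\label{tail}
K_{\Phi_N}(t,t)\asymp t^{-2},\qquad|t|\ge6M,
\end{equation}
uniformly for large $N$. The same bounds hold for $K_{\alpha,p}$. Hadamard's inequality and dominated convergence then give the convergence of the Fredholm determinants on $(t,\infty)$. The mean number $n(t)$ of limiting points in $(t,\infty)$ is of order $1/t$, and $1-e^{-n(t)}\le1-D_{\alpha,p}(t)\le n(t)$.
\end{proof}

For $\alpha<2$, condition (\ref{RV}) says exactly that $\mu$ lies in the domain of attraction of a stable law with index $\alpha$ and skewness $2p-1$ \cite{Feller}. The free stable laws have the same domains of attraction \cite{BP}. So among the laws satisfying (D), the universality classes with $\alpha<2$ are precisely the L\'evy basins.

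In the class $\alpha=1$, $p=1/2$, the function $e^{2\pi i\Phi}=e^{-i\pi/t}$ is inner. The limit in (\ref{universal}) is then attained at $k=1$, and it is the sine kernel in the variable $-1/(2t)$. This is the known result for the Cauchy ensemble \cite{Cauchy}.

\subsection{The need for a regularity condition}

For independent samples, (\ref{RV}) alone gives convergence. For eigenvalues it does not, because narrow peaks of the density can trap more than their share of the levels.

\begin{proposition}\label{counter}
There is a law $\mu$, with positive continuous density and continuous potential $V$, such that $F(-x)\sim1-F(x)\sim1/(\pi x)$ as $x\to\infty$, while the mean number of eigenvalues with $|x|\ge N/\pi$ tends to zero along a sequence of $N$.
\end{proposition}

This law has tails of type $(1,1/2)$ and $b_N\sim2N/\pi$, so the conclusion of Theorem~\ref{main}(ii) fails for it.

\begin{proof}
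Fix an integer $R\ge2$. Let $\Psi$ be the odd function which equals $y$ for $|y|\le R$ and $|y|\ge13R$, and is a staircase in between. On $(R,13R)$ it jumps by $2/3$ at the midpoint of each of $18R$ consecutive intervals of length $2/3$. Let $\nu$ be Lebesgue measure on $[-R,R]$ plus an atom of mass $-1/3$ at each jump of $\Psi$. On $(-13R,13R)$, $\Psi$ differs from a primitive of $\nu$ by an integer-valued function.

Put $U(z)=\int\ln|z-y|\,d\nu(y)$, and let $\psi\in\HH_\Psi$ have norm $1$. Argue as in Lemma~\ref{local}(i), with the multiplier $\exp\int\ln(z-y)\,d\nu(y)$. Morera's theorem still applies, because the singularities $|z-y|^{-1/3}$ are square integrable along the axis. We obtain a function analytic in $|z|<13R$, of modulus $e^U|\psi|$ on the axis and at most $e^U|\im z|^{-1/2}$ off it. For $|y|\le1$, Jensen's formula on the circle of radius $12R$ about $y$ gives
\[
\ln|\psi(y)|\le\int_0^{12R}\nu([y-s,y+s])\frac{ds}s+O(1)=(3\ln12-9)R+O(1).
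\]
Here the measure of the interval is $2s$ for $s\le R-1$, and $3R-s+O(1)$ afterwards. Since $3\ln12-9<-1$, we have $K_\Psi(y,y)\le Ce^{-R}$ on $[-1,1]$.

Suppose that $\Psi_n\to\Psi$ almost everywhere, with uniform H\"older bounds near $[-1,1]$. Weak limits of unit vectors in $\HH_{\Psi_n}$ lie in $\HH_\Psi$. By Lemma~\ref{local}(i),
\begin{equation}\label{usc}
\limsup_n\max_{|y|\le1}K_{\Psi_n}(y,y)\le\max_{|y|\le1}K_\Psi(y,y).
\end{equation}
We can therefore choose an odd smooth function $\Psi_R$ with positive derivative, equal to $y$ outside $R<|y|<13R$, such that $|\Psi_R(y)-y|\le1$ everywhere and $K_{\Psi_R}(y,y)\le2Ce^{-R}$ on $[-1,1]$.

Start from the Cauchy distribution function $F_1$. For $R=2,3,\dots$ define $F_R$ by
\[
N_R[F_R(x)-{\bf 1}_{x>0}]=\Psi_R\big(N_R[F_{R-1}(x)-{\bf 1}_{x>0}]\big),
\]
with $N_R$ to be chosen large. For fixed $R$ this alters $F_{R-1}$ only where $|x|\asymp N_R$, beyond all earlier alterations. It changes the tails by a relative amount at most $1/R$. Each $F_R$ satisfies (D) with some constant, so its kernel is given by Theorem~\ref{exact}.

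In the variable $y=-N_R/(\pi x)$, the displayed function tends to $\Psi_R(y)$ in $C^1_{\rm loc}$ as $N_R\to\infty$. The argument for (\ref{usc}) shows that, for large $N_R$, the ensemble of size $N_R$ built from $F_R$ has on average $O(e^{-R})$ eigenvalues with $|x|\ge N_R/\pi$.

In the variable $x/N_R$, the measure $N_R\,d(F_R-F_{R-1})$ has zero mass, and its density and support are bounded as $N_R\to\infty$. So the potentials satisfy $\|V_R-V_{R-1}\|_\infty\to0$, and we may require this norm to be at most $2^{-R}/N_{R-1}$, where $N_1=1$. The limit $F=\lim F_R$ has the stated tails, and its potential satisfies $N_R\|V-V_R\|_\infty\le1$. By (\ref{christoffel}), replacing $V_R$ by $V$ changes the mean density at size $N_R$ by a factor of at most $e^2$.
\end{proof}

\subsection{Ghost correlations and number variance of the $\lambda$-ensembles}

\begin{theorem}\label{lambda}
Let $\lambda>1$ and $\gamma>0$ in (\ref{Vlambda}), and write $\Phi=\Phi_\lambda$.

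(i) As $N\to\infty$, the kernel $K_N$ converges locally uniformly to $K_\Phi$. The difference $K_\Phi-S_\Phi$ is of trace class.

(ii) As $a\to\infty$, the kernel $K_\Phi$, centred at $a$ and rescaled by the spacing $1/\Phi'(a)$, converges locally uniformly to the sine kernel.

(iii) Let $L$ and $\Sigma$ be the mean and the variance of the number of points of the limiting process in $[1,x]$. As $x\to\infty$,
\begin{equation}\label{variance}
L\sim\frac{1+\lambda}{4\gamma}(\ln x)^\lambda,\qquad
\Sigma\sim\frac{\ln x}{2\pi^2}\sim\frac1{2\pi^2}\Big(\frac{4\gamma L}{1+\lambda}\Big)^{1/\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
{\it The unfolding map.} The function $W$ is analytic for $|\im t|<\pi/2$. In $|\im t|\le\pi/4$, its derivatives are $O(e^{(1+\lambda)\re t})$ as $\re t\to-\infty$. As $\re t\to+\infty$, we have $\sinh^{-1}e^t=t+\ln2+O(e^{-2\re t})$. Since $k(s)=O(e^{-|s|})$ at infinity, (\ref{conv}) shows that $\varphi$ is analytic in this strip, with
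\begin{equation}\label{asym}
\varphi,\varphi'=O(e^{\re t})\quad(\re t\to-\infty),\qquad
\varphi'(t)\sim\frac{\lambda(1+\lambda)}{4\gamma}(\re t)^{\lambda-1}\quad(\re t\to+\infty).
\end{equation}
In particular, $\Phi$ is Lipschitz on $\R$.

{\it The limit $N\to\infty$.} We show that the functions $qe^{-V_\lambda/2}$, with $q$ a polynomial, form a dense subspace of $\HH_\Phi$. They belong to it because $q/G_\lambda$ is in the Smirnov class and has square integrable boundary values, and similarly in the lower half-plane.

Conversely, let $\psi\in\HH_\Phi$. By Morera's theorem, $f=\psi e^{V_\lambda/2}$ is entire. It satisfies $|f(z)|\le C|\im z|^{-1/2}e^{U(z)}$, where $U$ is the Poisson integral of $V_\lambda/2$ in either half-plane. Under harmonic measure at $z$, the variable $\ln|y/z|$ has an even distribution with uniformly exponential tails. Taylor's formula for $W$ therefore gives
\[
U(z)=\tfrac12V_\lambda(|z|)+O\big((\ln|z|)^{\lambda-1}\big)
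\]
for large $|z|$. Write $f=\sum c_nz^n$ and fix $0<\theta<1$. Cauchy's formula on the circle of radius $\theta|x|$ gives, for large $|x|$,
\[
\sum_n|c_n||\theta^2x|^n\le C\exp\big[\tfrac12V_\lambda(\theta x)+C(\ln|x|)^{\lambda-1}\big].
\]
We have $V_\lambda(x)-V_\lambda(\theta x)\ge c(\ln|x|)^\lambda$ with $\lambda>1$, so this majorant is in $L^2(w)$. Hence $f(\theta^2x)$ is the limit of its Taylor polynomials in $L^2(w)$. As $\theta\to1$, these functions tend pointwise to $f$. Their norms stay bounded, because $w$ decreases with $|x|$. So they converge weakly, and $f$ lies in the closure of the polynomials. Thus $K_N\to K_\Phi$ strongly, and by Lemma~\ref{local}(i) also locally uniformly.

{\it The semiclassical error.} Put $h(z)=e^{2\pi i\Phi(z)}-i/(z+i)$. By (\ref{asym}), $h$ is bounded and analytic in the sectors $0\le\arg z\le\pi/4$ and $3\pi/4\le\arg z\le\pi$, and it is $O(|z|)$ at the origin. Let $\Lambda$ consist of the rays $\arg z=\pi/4$ and $\arg z=3\pi/4$. Far out on $\Lambda$,
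\[
|h(z)|\le e^{-c(\ln|z|)^{\lambda-1}}+C/|z| .
\]
For rational $f,g\in H^2_+$, rotating the two half-lines gives
\[
\langle\Gamma_\Phi f,\bar g\rangle=\int_\R hfg\,dx=\int_\Lambda h(z)f(z)g(z)\,dz .
\]
Evaluation at $z$ has norm $(4\pi\im z)^{-1/2}$ on $H^2_+$. So $\Gamma_\Phi$ is an integral of rank-one operators, and since $\lambda>1$,
\[
\|\Gamma_\Phi\|_1\le\int_\Lambda\frac{|h(z)|\,|dz|}{4\pi\im z}<\infty .
\]
Lemma~\ref{powers} completes the proof of (i).

{\it Local statistics.} By (\ref{asym}), $1/\Phi'(a)=o(a)$, and $\Phi(a+s/\Phi'(a))-\Phi(a)\to s$ in $C^1_{\rm loc}$. Hence the rescaled $S_\Phi$ converges strongly to the sine projection. The rescaled $K_\Phi-S_\Phi$ converges strongly to zero, because this operator is compact and each fixed window moves off to infinity. Lemma~\ref{local}(i) makes the convergence of the kernels locally uniform. This proves (ii).

{\it Number variance.} Let $\chi$ be the indicator function of $[1,x]$, and put $t=\ln x$. By (i), $L=\tr\chi S_\Phi\chi+O(1)=\Phi(x)+O(1)$. With (\ref{asym}) this gives the first relation in (\ref{variance}). Since $K_\Phi$ is a projection, in the Hilbert--Schmidt norm
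\[
\sqrt\Sigma=\|\chi K_\Phi(1-\chi)\|_2=\|\chi S_\Phi(1-\chi)\|_2+O(1).
\]
We must integrate $S_\Phi(s,y)^2$ over $s\in[1,x]$ and $y\notin[1,x]$. The range $|y|\le1$ contributes $O(1)$, because $\Phi$ is Lipschitz. In logarithmic variables, the range $y>x$ contributes at most
\[
C\int_0^\infty\frac{r\min(1,t^{2\lambda-2}r^2)}{\sinh^2(r/2)}\,dr=O(\ln t).
\]
The range $y<-1$ is the ghost correlation. It contributes
\[
\int_0^td\sigma\int_0^\infty\frac{\sin^2\pi[\varphi(\sigma)+\varphi(\tau)]}{4\pi^2\cosh^2[(\tau-\sigma)/2]}\,d\tau .
\]
As $\sigma\to\infty$, we have $\varphi'(\sigma)\to\infty$ and $\varphi'(\sigma+r)/\varphi'(\sigma)\to1$ locally uniformly in $r$. So $\sin^2$ may be replaced by its mean $1/2$ in the inner integral, with an error $o(1)$. That integral therefore tends to $1/(2\pi^2)$. Hence $\Sigma\sim t/(2\pi^2)$.
\end{proof}

\section{Summary and Discussion}

For the ensembles (\ref{model}) under the doubling condition, the question of Ref.~\cite{CM} has a complete answer. The dependence of the tail statistics on $N$ can be scaled out exactly when the tails are regularly varying and balanced. The limit then depends only on $\alpha$ and $p$. For these ensembles this proves the existence of the microscopic regime predicted in Ref.~\cite{Burda}, and it shows that the skewness labels the classes along with the exponent.

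The domains of attraction are those of independent variables, but the limit laws are very different. The Fr\'echet law has the tail $t^{-\alpha}$. The limit law of the largest eigenvalue has a tail of order $1/t$ in every class, even for $p=0$, where the right tail of $\mu$ is negligible.

For the $\lambda$-ensembles with $\lambda>1$, Theorem~\ref{lambda} confirms the density of Ref.~\cite{CM} in integrated form. It also justifies the semiclassical kernel (\ref{semi}) up to an error of trace class. The ghost correlations give the leading term of the number variance. That term is sublinear, however, so the level compressibility vanishes, and the linear growth seen numerically in Ref.~\cite{CM} does not persist at large $L$.

Our results leave out the range $\lambda\le1$, the orthogonal and symplectic symmetry classes, and fat-tail weights with a hard wall or an extra $N$-independent power factor. The single-trace form of the ensemble also matters: Kieburg and Monteleone \cite{KM} found Poisson-like tail statistics in other heavy-tailed invariant ensembles. Finally, Proposition~\ref{counter} shows that some regularity of $\mu$ is needed, but we do not know the weakest condition that can replace (D).

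\end{document}
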